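# A Universal Measure of Transferability for High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional transfer learning begin by choosing how the sources resemble the target, and each choice has needed its own algorithm and minimax analysis. We show that one functional and one algorithm serve for all the usual choices. For linear, logistic and Poisson regression with $p$ features, $n_0$ target observations and $K$ sources, we define an explicit functional $\mathcal R$ of the target and source coefficients. Consider any parameter class closed under permuting, shrinking and merging features. For fixed $K$, its minimax squared error is the supremum of $\mathcal R$ over the class, up to constants and an additive $K\log p/n_0$. One polynomial-time estimator, told nothing about the class, attains this bound at every parameter, and the additive term is unavoidable. For growing $K$, an exhaustive search attains $\mathcal R$ with a constant free of $K$. These results hold when each source either has a Gaussian design with known covariance, or has an unknown sub-Gaussian design and is sparse enough to be debiased. No similarity between designs and no separation between useful and useless sources is required.

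## 1 Introduction

A hospital fitting a risk model to a few hundred patients can often obtain models fitted to larger cohorts elsewhere. One may be accurate except for a few badly wrong coefficients. Another may be slightly off in every coefficient. A third may concern a different type of outcome, so that its coefficients are on another scale. Transfer learning asks how much such *sources* can reduce the error on the *target*, and how to realize that reduction.

Existing theory answers this for one notion of similarity at a time. Bastani (2021) assumed that the contrast between source and target coefficients is $\ell_0$-sparse. Li et al. (2022) obtained minimax rates in linear regression for $\ell_q$ contrasts with $q\in[0,1]$. Tian and Feng (2023), our starting point, treated generalized linear models (GLMs) with $\ell_1$ contrasts and detected useful sources under a separation condition. Li et al. (2024) and He et al. (2024a) relaxed the requirement of similar designs, and He et al. (2024b) weighted features or sources adaptively.

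Other work replaces the contrast by an angle (Gu et al., 2025) or by the residual from one linear combination of the sources (Lin et al., 2024). The latter is the closest method to ours. Chakraborty and Maity (2026) determined the cost of adapting to unknown $\ell_2$ contrasts in non-sparse models. To our knowledge, no existing result identifies the right notion of similarity for a given problem, or gives a method that is optimal for all of them.

Two features of Tian and Feng (2023) suggest that the $\ell_1$ distance is not the governing quantity. Their simulations succeed with dense contrasts whose $\ell_1$ norm is far too large for their theorems. They also allow sources from other GLM families, whose coefficients need not be on the target's scale.

We identify the governing quantity. Let $W=(w^{(0)},\dots,w^{(K)})$ collect the coefficient vectors, with target $\beta=w^{(0)}$ and sample sizes $n_0,\dots,n_K$. Write $x_j^*$ for the $j$-th largest absolute entry of a vector $x$, and define

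$$
\mathcal R(W)=\sum_{j=1}^p\omega_j^2,\qquad 
\omega_j^2=\min_{a\in\mathbb R^{K+1}}\Big\{\big[(\beta-Wa)_j^*\big]^2+\log\frac{ep}{j}\sum_{k=0}^K\frac{a_k^2}{n_k}\Big\}. \tag{1}
$$

Each term balances the bias and variance of a linear combination of the tasks. The minimum is inside the sum, so different ranks $j$ may use different sources.

We prove three things about $\mathcal R$. First, one algorithm attains $\mathcal R(W)$ at every $W$, up to an additive $K\log p/n_0$ (Theorems 1 and 2). Second, no estimator can beat $\mathcal R(W)$ on the smallest class containing $W$, even if that class is known (Theorem 3). For fixed $K$, this determines the minimax rate of every class in a broad family, up to the additive term (Corollary 1). Third, the additive term cannot be improved (Theorem 4). The main step is a deterministic approximation result: any $K$ vectors in $\mathbb R^p$ determine a subspace of dimension $O(K\log p)$ that approximates every $\beta$ nearly as well as their best linear combination does, at all ranks simultaneously (Lemma 2).

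Several tools come from elsewhere. The weights $\log(ep/j)$ are familiar from sparse estimation (Abramovich et al., 2006), and the duality in the lower bound follows Donoho (1994). We peel off small spanning sets as Agarwal et al. (2008) do for robust coresets, and find them by local search as in Bhaskara et al. (2023). The leverage-reducing weights adapt Cohen et al. (2015), and rescaling the Lasso penalty for a related purpose appears in Kelner et al. (2024). Tuning uses the rule of Lepski (1991).

Section 2 describes the model and algorithms, Section 3 states the theory, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the supplement.

## 2 Methodology

Put $\lambda_j=\sqrt{\log(ep/j)}$ for $1\le j\le p$. Then $\lambda_j\ge1$ decreases and $j\lambda_j^2$ increases in $j$. We write $|a|_n^2=\sum_k a_k^2/n_k$, and $\mathbb B_q$ for the unit $\ell_q$ ball. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Throughout, $1\le K\le p$. Positive constants $c,C$ may change between occurrences and depend only on the constants in the assumptions, never on $K$, $p$ or the sample sizes.

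### 2.1 Generalized linear models

Task $k\in\{0,\dots,K\}$ supplies $n_k$ i.i.d. pairs $(x,y)$, and the tasks are independent. Given $x$, the response has density proportional to $\exp\{yx^Tw^{(k)}-\psi_k(x^Tw^{(k)})\}$ with respect to a base measure. Each task is a linear (unit noise variance), logistic or Poisson regression. The families are known and may differ between tasks.

To treat them together we use a working response $z$ with $\mathbb E(z\mid x)=\mu(x^Tw^{(k)})$.

| Family | $z$ | $\mu(t)$ |
|---|---|---|
| linear | $y$ | $t$ |
| logistic | $y$ | $e^t/(1+e^t)$ |
| Poisson | $1\{y>0\}$ | $1-\exp(-e^t)$ |

In each case $0<\mu'\le1$, $|\mu''|\le1$, and $z-\mu(x^Tw^{(k)})$ is sub-Gaussian given $x$. With $\Psi'=\mu$, the convex loss of a sample of size $n$ is

$$L(b)=\frac1n\sum_{i=1}^n\{\Psi(x_i^Tb)-z_ix_i^Tb\}.$$

We write $L_0$ for the target loss. All coefficient vectors satisfy $\|w^{(k)}\|_2\le B$ for a known constant $B\ge1$.

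### 2.2 Target data, source data, and similarity classes

Call a $p\times p$ matrix $M$ *mixing* if each row and each column has $\ell_1$ norm at most one. Then $\|Mx\|_q\le\|x\|_q$ for $1\le q\le\infty$. Call it *merging* if, in addition, each column has at most one nonzero entry. Replacing $W$ by $MW$ then permutes, shrinks or averages disjoint groups of features, in the same way for all tasks.

**Definition.** A set $\Theta$ of coefficient matrices is a *similarity class* if $MW\in\Theta$ for all $W\in\Theta$ and all merging $M$. It is *mixable* if this also holds for all mixing $M$ with $\|M\beta\|_0\le\|\beta\|_0$.

The rows of a merging matrix have disjoint supports, so $(Mx)^*_j\le x_j^*$ for all $j$. Hence a constraint $\phi(Wa)\le h$ defines a similarity class whenever $\phi(x)$ is nondecreasing in $(x_1^*,\dots,x_p^*)$. Arbitrary unions and intersections of similarity classes are again similarity classes. The definition therefore covers:

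- $\ell_q$ or weak $\ell_q$ bounds on coefficients and contrasts, for any $0\le q\le\infty$, possibly different for each source;
- an unknown set of useful sources;
- approximate proportionality, and approximate linear relations among tasks, with unknown coefficients.

Classes built from $\|\beta\|_0\le s$ and $\ell_q$ constraints with $q\ge1$ are mixable.

Products of merging matrices are merging. So the smallest similarity class containing $W$ is $\{MW: M\text{ merging}\}$, and the maximum of $\mathcal R$ over it is $\mathcal R(W)$.

### 2.3 Layered GLM transfer learning

The algorithm sees the sources only through a matrix $U=(\hat w^{(1)},\dots,\hat w^{(K)})$ of fitted coefficients, with rows $u_1,\dots,u_p\in\mathbb R^K$. It sorts the features into layers, from the most extreme rows of $U$ to the most central. It then fits a separate combination of the sources in each layer, together with a sparse correction. The constants $A_1,A_3$ are fixed in the proofs.

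**Algorithm 1 (Layer-Trans-GLM).** Input: the target data and $U$.

1. **Layering step.** From $\{1,\dots,p\}$, successively remove sets $J_1,J_2,\dots$ of size $2K$; the last set takes what remains. Choose $J_t$, by Lemma 1, so that every index $i$ not yet removed satisfies
$$|u_i^Ta|\le\sqrt{6K}\,\max_{i'\in J_t}|u_{i'}^Ta|\quad\text{for all }a\in\mathbb R^K. \tag{2}$$
For $l\ge0$, let the layer $S_l$ be the union of the $J_t$ with $2^{l+1}-1\le t\le 2^{l+2}-2$. Put
$$V=\{v\in\mathbb R^p: \text{for each $l$ there is $a_l\in\mathbb R^K$ with } v_i=u_i^Ta_l\text{ on }S_l\}.$$

2. **Weighting step.** Let the columns of $Q$ be an orthonormal basis of $V$, each supported in one layer, and let $q_i$ be the rows of $Q$. Put $\varepsilon=(40KB\sqrt{n_0})^{-1}$. For each $m\in\{1,\dots,p\}$, start from $D=\operatorname{diag}(d_i)=I$. While some $i$ has
$$\tau_i:=d_i^2\,q_i^T(Q^TD^2Q+\varepsilon^2I)^{-1}q_i>1/(4m),$$
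halve $d_i$. Call the result $D_m$.

3. **Fitting step.** Put $\sigma_m^2=Km\lambda_m^2/n_0$. Let $\hat\beta_m=\hat v+\hat\theta$, where $(\hat v,\hat\theta)$ minimizes
$$L_0(v+\theta)+A_1\sigma_m m^{-1/2}\|D_m\theta\|_1$$
subject to $v\in V$, $\|v\|_2\le20KB$ and $\|v+\theta\|_2\le2B$.

4. **Selection step.** Output $\hat\beta=\hat\beta_m$ for the smallest $m$ such that $\|\hat\beta_m-\hat\beta_{m'}\|_2\le2A_3\sigma_{m'}$ for all $m'\ge m$.

The weights are needed because $V$ may itself contain nearly sparse vectors. The algorithm uses polynomially many arithmetic operations and solves $p$ convex programs.

### 2.4 A search version for many sources

The layers of Algorithm 1 cost a factor polynomial in $K$. Searching over layers removes it, at the expense of computation.

**Algorithm 2 (Search-Trans-GLM).**

1. Given $a_l\in\mathbb R^K$ and $t_l\ge0$ for $0\le l\le\log_2p$, let $l(i)$ be the largest $l$ such that $|u_i^T(a_l-a_{l'})|\le t_{l'}$ for all $l'<l$. Each map $i\mapsto l(i)$ arising in this way defines layers, and hence a subspace as in Algorithm 1. Let $\mathcal V$ be the union of these subspaces.
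2. For each $m$, minimize $L_0$ over $\{v+\theta: v\in\mathcal V,\ \|\theta\|_0\le m\}\cap2B\,\mathbb B_2$.
3. Apply the selection step with $\check\sigma_m^2=\{m\lambda_m^2+K\log^2(ep)\}/n_0$ in place of $\sigma_m^2$. Output the result $\check\beta$.

## 3 Theory

### 3.1 Upper bounds

**Assumption 1.** In each task $\mathbb Ex=0$. For a known constant $\kappa$ and all $t\in\mathbb R^p$, we have $\|t^Tx\|_{\psi_2}\le\kappa\|t\|_2$ and $\mathbb E(t^Tx)^2\ge\kappa^{-2}\|t\|_2^2$.

The designs of different tasks are otherwise unrelated. Our first result assumes nothing about the sources. Define

$$\rho_j=\min_{a\in\mathbb R^K}(\beta-Ua)_j^*,\qquad \mathcal S(U)=\sum_{j=1}^p\Big(\rho_j^2\wedge\frac{\lambda_j^2}{n_0}\Big).$$

**Theorem 1 (Arbitrary pretrained fits).** Let the target satisfy Assumption 1, and let $U$ be independent of the target data. With probability at least $1-C/p$,

$$\|\hat\beta-\beta\|_2^2\le C\Big\{K^2\mathcal S(U)+\frac{K\log(ep)}{n_0}\Big\},\qquad 
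\|\check\beta-\beta\|_2^2\le C\Big\{\mathcal S(U)+\frac{K\log^2(ep)}{n_0}\Big\}.$$

**Remark 1.** Since $\rho_j\le\beta_j^*$, for fixed $K$ Algorithm 1 keeps the target-only rate $s\log(ep/s)/n_0$ for $s$-sparse $\beta$, whatever the sources are. Also $\mathcal S(U)\le\|\beta-Ua\|_2^2$ for every $a$. So after splitting the target sample, any other transfer estimator can be appended as a column of $U$. Its rate is then inherited, up to the factor and additive term above.

To pass from $\mathcal S(U)$ to $\mathcal R(W)$, we need source fits that are nearly unbiased up to scale.

**Assumption 2.** For each $k\ge1$ there are a number $c_k\neq0$ and a random vector $g^{(k)}$, depending only on source $k$, with the following properties. The coordinates of $g^{(k)}$ are centered and have $\psi_2$ norm at most $C_0$. With probability at least $1-C_0/p^2$,

$$\big\|\sqrt{n_k}\,(\hat w^{(k)}/c_k-w^{(k)})-g^{(k)}\big\|_\infty\le C_0/\sqrt K .$$

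The factors $c_k$ need not be known.

**Proposition 1 (Source fits).** Under Assumption 1, a polynomial-time fit $\hat w^{(k)}$ satisfies Assumption 2, with $C_0$ depending only on $(\kappa,B)$, in either of these cases.

(i) The design of source $k$ is Gaussian with known covariance, and $n_k\ge2\log p$.

(ii) The design is unknown, and $n_k\ge C'Ks_k^2\log^2(ep)$ for a sufficiently large constant $C'$, where
$$s_k=1\vee\sum_{i}\Big(1\wedge|w_i^{(k)}|\sqrt{n_k/\log(ep)}\Big).$$

Case (i) needs no sparsity. For fixed $K$, case (ii) is the usual condition for debiasing the Lasso under an unknown design; see Cai and Guo (2017) for its necessity there. Neither case restricts the target.

**Theorem 2 (Estimation error at every parameter).** Under Assumptions 1 and 2, for every $W$ and $\eta\in(0,1)$, with probability at least $1-\eta-C/p$,

$$\|\hat\beta-\beta\|_2^2\le C\Big\{K^2\mathcal R(W)\log\frac e\eta+\frac{K\log(ep)}{n_0}\Big\},$$

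$$\|\check\beta-\beta\|_2^2\le C\Big\{\mathcal R(W)\log\frac e\eta+\frac{K\log^2(ep)}{n_0}\Big\}.$$

### 3.2 Minimax rates of all similarity classes

The lower bounds hold for any fixed designs satisfying Assumption 1. The estimator $\tilde\beta$ may use all the raw data.

**Theorem 3 (Lower bound at every parameter).** For every $W$,

$$\inf_{\tilde\beta}\ \sup_{M\text{ merging}}\ \mathbb P_{MW}\Big(\|\tilde\beta-M\beta\|_2^2\ge\frac{c\,\mathcal R(W)}{K+1}\Big)\ge\frac14 .$$

If the supremum runs over mixing $M$ with $\|M\beta\|_0\le\|\beta\|_0$, the divisor $K+1$ can be dropped.

Let $\mathfrak M(\Theta)$ be the infimum of all $t$ for which some estimator has $\mathbb P(\|\tilde\beta-\beta\|_2^2>t)\le1/5$, uniformly over $W\in\Theta$ and the unknown designs. Put $\mathcal R(\Theta)=\sup_{W\in\Theta}\mathcal R(W)$. Theorem 2 with $\eta=1/10$ and Theorem 3 give the main conclusion.

**Corollary 1.** Let $\Theta$ be a similarity class and let $p\ge C$. Suppose that Assumption 1 holds and that each source satisfies (i) or (ii) throughout $\Theta$.

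(a) For fixed $K$, with constants depending on $K$,
$$\mathcal R(\Theta)\lesssim\mathfrak M(\Theta)\lesssim\mathcal R(\Theta)+\log p/n_0 .$$
Algorithm 1 attains the upper bound for all such $\Theta$ simultaneously.

(b) If $\Theta$ is mixable then, for every $K$,
$$c\,\mathcal R(\Theta)\le\mathfrak M(\Theta)\le C\{\mathcal R(\Theta)+K\log^2(ep)/n_0\}.$$
Algorithm 2 attains the upper bound for all such $\Theta$ simultaneously.

### 3.3 The price of universality

**Theorem 4.** Let $b\ge2$ and $d\ge1$ be integers with $2Kb^d\le p$, $n_0\ge Kd$ and $\min_{k\ge1}n_k\ge Kb^{d+1}\log(ep)$. For every estimator $\tilde\beta$ there is a $W$ with

$$\mathcal R(W)\le\frac{6Kd}{b\,n_0}\qquad\text{and}\qquad\mathbb P_W\Big(\|\tilde\beta-\beta\|_2^2\ge\frac{cKd}{n_0}\Big)\ge\frac14 .$$

**Remark 2.** Fix $K$ and any constant $C_*$. Take $b$ large compared with $C_*$, and $d\asymp\log p$. Then no estimator can guarantee an error of $C_*\mathcal R(W)+o(\log p/n_0)$ for all $W$ and all sample sizes. Thus the additive term for Algorithm 1 is sharp, including its logarithm.

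## 4 Examples

### 4.1 Contrasts bounded in $\ell_1$

Let $\|\beta\|_0\le s$ and $\mathcal A_h=\{k\ge0:\|w^{(k)}-\beta\|_1\le h\}$, and put $N_h=\sum_{k\in\mathcal A_h}n_k$. In (1), the choice $a=0$ gives $\omega_j=0$ for $j>s$. The choice $a=(1,0,\dots,0)$ gives $\omega_j^2\le\lambda_j^2/n_0$. The choice $a_k=1\{k\in\mathcal A_h\}\,n_k/N_h$ gives $\omega_j^2\le h^2/j^2+\lambda_j^2/N_h$. Summing,

$$\mathcal R(W)\le C\min_{h\ge0}\Big\{\frac{s\log(ep)}{N_h}+\Big(\frac{s\log(ep)}{n_0}\wedge h\sqrt{\frac{\log(ep)}{n_0}}\wedge h^2\Big)\Big\}.$$

This is the rate of Tian and Feng (2023) at the best $h$. Their simulations use contrasts with entries $\pm h/p$. For these, the same weights give $\mathcal R(W)\le s\log(ep)/N_h+sh^2/p^2$, which stays small for much larger $h$.

### 4.2 Sources that are similar in different senses

Let $f,f_1,\dots,f_K:\{1,\dots,p\}\to[0,\infty]$ be nonincreasing. Consider the similarity class

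$$\Theta=\{W:\ \beta_j^*\le f(j)\text{ and }(w^{(k)}-\beta)_j^*\le f_k(j)\text{ for all }j\text{ and all }k\ge1\}.$$

**Proposition 2.** Let $t_j$ be the largest $t\in[0,f(j)]$ with
$$t^2\Big(n_0+\sum_{k\ge1:\,f_k(j)<t}n_k\Big)\le\lambda_j^2 .$$
If $\sum_jt_j^2\le1$, then $\frac14\sum_jt_j^2\le\mathcal R(\Theta)\le2K\sum_jt_j^2$.

The useful sources at rank $j$ are those with $f_k(j)\le t_j$. In general there is no single set of transferable sources, and the effect on the rate can be polynomial.

For instance, put $\Lambda=\log(ep)/n_0$, and let $\beta$ be $s$-sparse, where $s\le\sqrt p$ is a perfect square and $2s\Lambda\le1$. Take two sources as in Proposition 1(i), each of size $sn_0$, with

$$\|w^{(1)}-\beta\|_0\le\sqrt s,\qquad\|w^{(2)}-\beta\|_\infty^2\le\Lambda/\sqrt s.$$

Proposition 2 and Corollary 1 give the following rates, all attained by Algorithm 1.

| Data used | Minimax squared error |
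|---|---|
| target only | $s\Lambda$ |
| target and either one source | $\sqrt s\,\Lambda$ |
| target and both sources | $\Lambda$ |

A single linear combination of the sources does not capture this gain. Give $\beta$ and the two contrasts disjoint supports of sizes $s,\sqrt s,s$, with squared entries $\Lambda,\Lambda,\Lambda/\sqrt s$. One of $|1-a_1-a_2|$, $|a_1|$, $|a_2|$ is at least $1/3$. So every residual $x=\beta-a_1w^{(1)}-a_2w^{(2)}$ has $\sum_i(x_i^2\wedge\Lambda)\ge\sqrt s\,\Lambda/9$.

## 5 Discussions

The functional $\mathcal R$ reduces the minimax analysis of a similarity class to a deterministic calculation. Algorithm 1 makes it unnecessary to choose the class at all.

The results have the following limits.

- For sources with unknown designs that are too dense for Proposition 1(ii), Theorems 1 and 3 still hold, but we have not shown that they match.
- The polynomial-time bound loses a factor $K^2$, and we do not know the best possible factor.
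- Rates below the additive term are not characterized.
- Minimum signal conditions, and structure tied to a known ordering or grouping of features, do not define similarity classes.
- The tuning constants depend on $(\kappa,B)$, and we have not studied numerical performance.

It would be interesting to find the analogue of $\mathcal R$ for confidence intervals, and for low-rank models with singular values in place of sorted entries.

# Supplement: Proofs

For $T\subset\mathbb R^p$ and a standard Gaussian vector $G$, let $\gamma(T)=\mathbb E\sup_{t\in T}|t^TG|$. We use the following standard facts. For (F1)–(F3), see Vershynin (2018, Chapters 2, 7, 8 and 10).

**(F1) Bernstein's inequality.** If the $Y_i$ are i.i.d. with $\|Y_i\|_{\psi_1}\le1$, then $|\sum_{i\le n}(Y_i-\mathbb EY_i)|\le C(\sqrt{nu}+u)$ with probability at least $1-2e^{-u}$. Also $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. Independent centered variables satisfy $\|\sum Y_i\|_{\psi_2}^2\le C\sum\|Y_i\|_{\psi_2}^2$.

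**(F2) Talagrand's comparison inequality.** Suppose $\|t^Tg\|_{\psi_2}\le\|t\|_2$ for all $t$, and $T\subset r\mathbb B_2$. Then $\sup_T|t^Tg|$ has mean at most $C\gamma(T)$. It is at most $C\{\gamma(T)+r\sqrt u\}$ with probability at least $1-2e^{-u}$.

**(F3) Gaussian complexities.** We have $\gamma(\mathbb B_1)\le C\lambda_1$ and $\gamma(\mathbb B_2\cap\sqrt m\,\mathbb B_1)\le C\sqrt m\,\lambda_m$. If $\mathcal C$ is a union of $N$ subspaces of dimension at most $d$, then $\gamma(\mathcal C\cap\mathbb B_2)\le C\sqrt{d+\log N}$.

**(F4) Bounded Lipschitz processes.** Let $\phi_x:\mathbb R\to[0,b]$ be $\ell$-Lipschitz with $\phi_x(0)=0$, and let the $\varsigma_i$ be independent random signs. With probability at least $1-e^{-u}$,

$$\sup_{t\in T}\Big|\frac1n\sum_i\phi_{x_i}(x_i^Tt)-\mathbb E\phi_x(x^Tt)\Big|\le4\ell\,\mathbb E\sup_{t\in T}\Big|\frac1n\sum_i\varsigma_ix_i^Tt\Big|+b\sqrt{u/n}.$$

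This combines symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the bounded differences inequality.

## S.1 Some lemmas

The first four lemmas are deterministic.

**Lemma 1.** Among any set of more than $2K$ rows, a subset of size $2K$ satisfying (2) can be found in polynomial time.

**Lemma 2.** For every $U$ and $\beta$:

(a) some $v\in V$ has $(\beta-v)_j^*\le6\sqrt K\,\rho_{\lceil j/(10K)\rceil}$ for all $j$;

(b) some $v\in\mathcal V$ has $(\beta-v)_j^*\le3\rho_{\lceil j/4\rceil}$ for all $j$.

**Lemma 3.** The weighting step halves each $d_i$ at most $1+\log_2(2\sqrt m/\varepsilon)$ times. Let $D=D_m$, and let $E$ be the span of $V$ and the coordinate vectors with $d_i<1$. Then $\dim E\le42Km\lambda_m^2$. Moreover, for all $f\in V$ and $e\in\mathbb R^p$,

$$\|Df\|_2\vee2\sqrt m\|Df\|_\infty\le\|f+e\|_2+\frac{\|De\|_1}{2\sqrt m}+\varepsilon\|f\|_2. \tag{3}$$

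**Lemma 4.** Let $x\in\mathbb R^p$ and $\sigma_m^2=\chi m\lambda_m^2/n_0+\chi'$, with $\chi>0$ and $\chi'\ge0$. Call $m$ *admissible* if $\sum_{j>m}x_j^{*2}\le\sigma_m^2$. Suppose vectors $b_1,\dots,b_p$ satisfy $\|b_m-\beta\|_2\le A_3\sigma_m$ for all admissible $m$. Then the index $\hat m$ chosen by the selection step satisfies

$$\|b_{\hat m}-\beta\|_2^2\le9A_3^2\Big\{\sigma_1^2+2\sum_j\big(x_j^{*2}\wedge\chi\lambda_j^2/n_0\big)\Big\}.$$

Lemmas 5–7 concern $n$ observations from one task with coefficient $w$, under Assumption 1. All sets and reference points in them are nonrandom.

**Lemma 5.** Let $(\zeta_i,x_i)$ be i.i.d. with $\|\zeta_i\|_{\psi_2}\le C$. There is an event $\mathcal F$ with $\mathbb P(\mathcal F^c)\le2e^{-n}$ such that
$$g=1_{\mathcal F}\,n^{-1/2}\sum_i(\zeta_ix_i-\mathbb E\zeta x)$$
satisfies $\|t^Tg\|_{\psi_2}\le C\|t\|_2$ for all $t$.

**Lemma 6.** Let $\|b^\circ\|_2\le2B$, $r\le1$, $T\subset r\mathbb B_2$ and $1\le u\le n$. With probability at least $1-5e^{-u}$, all $\Delta\in T$ satisfy

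$$L(b^\circ+\Delta)-L(b^\circ)\ge c\|\Delta\|_2^2-Cr\|b^\circ-w\|_2-C\,\frac{\gamma(T)+r\sqrt u}{\sqrt n}.$$

**Lemma 7.** For every $C_1$ there are $A_1,A_2\ge1$, depending only on $(C_1,\kappa,B)$, with the following property. Let $m>0$, $\sigma\ge n^{-1/2}$ and $r=A_2\sigma\le1$, and let $D$ be diagonal. Let $\mathcal K$ be a convex set of pairs containing $(v^\circ,\theta^\circ)$, where $\|v^\circ+\theta^\circ-w\|_2\le\sigma$. Put

$$\mathcal N=\{(f,e)\in\mathcal K-(v^\circ,\theta^\circ):\ \|f+e\|_2\le r,\ \|De\|_1\le10\sqrt m\,r\}.$$

Suppose that

(a) $\|D(\theta^\circ+e)\|_1-\|D\theta^\circ\|_1\ge\frac12\|De\|_1-4\sqrt m\,r$ on $\mathcal N$;

(b) $\gamma(\{f+e:(f,e)\in\mathcal N\})\le C_1r\sigma\sqrt n$.

Then, with probability at least $1-5e^{-n\sigma^2}$, every minimizer over $\mathcal K$ of $L(v+\theta)+A_1\sigma m^{-1/2}\|D\theta\|_1$ lies in $(v^\circ,\theta^\circ)+\mathcal N$.

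The last two lemmas serve the lower bounds.

**Lemma 8.** Let $F\subset\{1,\dots,p\}$ with $|F|<j\le p$. There is $\alpha\in\mathbb R^p$ vanishing on $F$, with $\|\alpha\|_1\le1$ and $\|\alpha\|_0\le K+1$, such that
$$\alpha^T\beta\ge\omega_j\qquad\text{and}\qquad\sum_{k=0}^Kn_k(\alpha^Tw^{(k)})^2\le\lambda_j^2.$$

**Lemma 9.** There is $c_0\in(0,1]$, depending only on $(\kappa,B)$, with the following property. Let coefficient matrices $W_\xi$ be indexed by $\xi\in\prod_t\Xi_t$, with each $|\Xi_t|$ even, and let the $I_t$ be disjoint sets of features. Suppose that

(a) the restriction of $\beta_\xi$ to $I_t$ depends only on $\xi_t$, and distinct values of $\xi_t$ give restrictions at distance at least $2\delta_t$;

(b) if $\xi$ and $\xi'$ differ only at $t$, then $\sum_kn_k\|w_\xi^{(k)}-w_{\xi'}^{(k)}\|_2^2\le c_0\log|\Xi_t|$.

Then every estimator has $\max_\xi\mathbb P_\xi(\|\tilde\beta-\beta_\xi\|_2^2\ge\frac18\sum_t\delta_t^2)\ge\frac14$.

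## S.2 Proof of lemmas

### Proof of Lemma 1

Work in the span of the given rows, of dimension $d\le K$; the case $d=0$ is trivial. Run Gram–Schmidt, always selecting the row with the largest residual. In the basis formed by the selected residuals, every row has coordinates in $[-1,1]$, and the $d$ selected rows form a unit triangular matrix.

Extend these rows to a set $J$ of size $2K$, and put $G=\sum_{i\in J}u_iu_i^T$ in this basis. Then $\det G\ge1$. By Hadamard's inequality, every set of size $2K$ has $\det G\le(2K)^K$.

If some $i\notin J$ has $u_i^TG^{-1}u_i>3$, add it. This multiplies the determinant by more than 4. The $2K+1$ leverages in the enlarged set sum to $d$, so one is below $1/2$. Deleting that row multiplies the determinant by more than $1/2$. Each exchange thus more than doubles $\det G$, so there are at most $K\log_2(2K)$ exchanges.

At termination, Cauchy–Schwarz gives, for $i\notin J$,
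$$(u_i^Ta)^2\le3a^TGa\le6K\max_{i'\in J}(u_{i'}^Ta)^2.\qquad\square$$

### Proof of Lemma 2

The number $\rho_j$ is the smallest of finitely many sup-norm distances to subspaces, so it is attained. For each $l$ with $2^l\le p$, let $a_l$ attain $\rho_{2^l}$. Every nonempty layer has $2^l\le p$. The set
$$F_l=\{i:|\beta_i-u_i^Ta_l|>\rho_{2^l}\}$$
has at most $2^l-1$ elements. Since $\rho_j$ is nonincreasing, for $l'<l$ we have

$$|u_i^T(a_l-a_{l'})|\le2\rho_{2^{l'}}\quad\text{for }i\notin F_l\cup F_{l'}. \tag{4}$$

(a) Put $v_i=u_i^Ta_l$ on $S_l$. Fix $l'$ and a nonempty layer $S_l$ with $l>l'$. This layer is preceded by $2^{l+1}-2$ disjoint sets $J_t$, and $2^{l+1}-2>|F_l\cup F_{l'}|$. So one of these sets avoids $F_l\cup F_{l'}$. By (2) and (4),

$$|u_i^T(a_l-a_{l'})|\le2\sqrt{6K}\,\rho_{2^{l'}}\quad\text{for every }i\in S_l.$$

Hence $|\beta_i-v_i|\le(1+2\sqrt{6K})\rho_{2^{l'}}\le6\sqrt K\rho_{2^{l'}}$, unless $i\in F_{l'}$ or $i$ lies in a layer before $S_{l'}$. There are at most $(1+4K)(2^{l'}-1)\le5K(2^{l'}-1)$ such indices.

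Given $j$, take the largest $l'$ with $5K(2^{l'}-1)<j$. Then $j/(10K)<2^{l'}\le j$, and (a) follows.

(b) Use these $a_l$ and $t_l=2\rho_{2^l}$ in Algorithm 2, and put $v_i=u_i^Ta_{l(i)}$. Suppose $i\notin F_0\cup\dots\cup F_l$. Then (4) gives $l(i)\ge l$, so $|v_i-u_i^Ta_l|\le t_l$ and $|\beta_i-v_i|\le3\rho_{2^l}$. The union has at most $2^{l+1}-2$ elements. Given $j$, the largest $l$ with $2^{l+1}-2<j$ satisfies $j/4<2^l\le j$, and (b) follows. $\square$

### Proof of Lemma 3

Since $\|q_i\|_2\le1$, we have $\tau_i\le d_i^2/\varepsilon^2$. This bounds the number of halvings.

Halving $d_i$ decreases $Q^TD^2Q$. It therefore divides $\tau_i$ by at most 4 and decreases no other $\tau_{i'}$. So at termination, $d_i<1$ implies $\tau_i>1/(16m)$. The matrix $Q^TD^2Q$ is block diagonal, with one block of size at most $K$ per layer. Hence $\sum_{i\in S_l}\tau_i\le K$, and each layer has at most $16Km$ indices with $d_i<1$.

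The layers with $2^l\le m$ contain at most $8Km$ indices in total. There are at most $1+\log_2(p/m)\le2\lambda_m^2$ other nonempty layers. Also $\dim V\le K(1+\log_2p)\le2Km\lambda_m^2$. Adding these contributions gives the bound on $\dim E$.

Put $H=(\|Df\|_2^2+\varepsilon^2\|f\|_2^2)^{1/2}$. Cauchy–Schwarz gives $|d_if_i|\le\sqrt{\tau_i}\,H\le H/(2\sqrt m)$, so the left side of (3) is at most $H$. Finally,

$$H^2=\langle Df,D(f+e)\rangle-\langle Df,De\rangle+\varepsilon^2\|f\|_2^2\le H\Big\{\|f+e\|_2+\frac{\|De\|_1}{2\sqrt m}+\varepsilon\|f\|_2\Big\}.\qquad\square$$

### Proof of Lemma 4

The index $p$ is admissible. Let $m_*$ be the smallest admissible index. All larger indices are admissible too, so $m_*$ passes the selection test and $\hat m\le m_*$. Thus $\|b_{\hat m}-\beta\|_2\le3A_3\sigma_{m_*}$. This settles the case $m_*=1$.

Otherwise put $m=m_*-1$, and let $\Sigma$ be the sum in the statement. If $x_j^{*2}\le\chi\lambda_j^2/n_0$ for all $j>m$, then $\Sigma\ge\sum_{j>m}x_j^{*2}>\chi m\lambda_m^2/n_0$. If instead this fails at some $j>m$, the first $j$ terms give $\Sigma\ge\chi j\lambda_j^2/n_0\ge\chi m\lambda_m^2/n_0$. In both cases,
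$$\sigma_{m_*}^2\le\chi'+2\chi m\lambda_m^2/n_0\le\sigma_1^2+2\Sigma.\qquad\square$$

### Proof of Lemma 5

Let $\mathcal F=\{\sum_i\zeta_i^2\le Cn\}$, which has the required probability by (F1). Let $\|t\|_2=1$. For $u\le n$, (F1) gives $|t^Tg|\le C\sqrt u$ with probability at least $1-2e^{-u}$.

For $u>n$, Cauchy–Schwarz gives $|t^Tg|\le C\{\sum_i(t^Tx_i)^2\}^{1/2}+C\sqrt n$. By (F1), this is again at most $C\sqrt u$ with probability at least $1-2e^{-u}$. $\square$

### Proof of Lemma 6

With $\zeta_i=\mu(x_i^Tb^\circ)-z_i$ and $\mathcal D(s,t)=\Psi(s+t)-\Psi(s)-\mu(s)t$,

$$L(b^\circ+\Delta)-L(b^\circ)=\frac1n\sum_i\zeta_ix_i^T\Delta+\frac1n\sum_i\mathcal D(x_i^Tb^\circ,x_i^T\Delta).$$

Since $\mu$ is 1-Lipschitz, $\|\zeta_i\|_{\psi_2}\le C$ and $|\mathbb E\zeta x^T\Delta|\le Cr\|b^\circ-w\|_2$. By Lemma 5 and (F2), with probability at least $1-4e^{-u}$, the first average is within $C\{\gamma(T)+r\sqrt u\}/\sqrt n$ of its mean, uniformly on $T$.

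For the second average we truncate, as in Negahban et al. (2012). For a constant $\tau\ge1$, put
$$\phi_x(t)=(t^2\wedge\tau^2r^2)\,1\{|x^Tb^\circ|\le2\tau B\}.$$
The function $\mathcal D(s,t)$ is nonnegative and increases as $t$ moves away from zero. Hence $\mathcal D(x^Tb^\circ,t)\ge c_\tau\phi_x(t)$, where $c_\tau=\frac12\min_{|s|\le3\tau B}\mu'(s)>0$. By Cauchy–Schwarz,

$$\mathbb E\phi_x(x^T\Delta)\ge\kappa^{-2}\|\Delta\|_2^2-C\|\Delta\|_2^2\big\{\mathbb P(|x^T\Delta|>\tau r)+\mathbb P(|x^Tb^\circ|>2\tau B)\big\}^{1/2}.$$

This is at least $\|\Delta\|_2^2/(2\kappa^2)$ when $\tau$ is a sufficiently large constant.

The function $\phi_x$ is $2\tau r$-Lipschitz and bounded by $\tau^2r^2$. Apply (F4), and then (F2) to $n^{-1/2}\sum_i\varsigma_ix_i$. With probability at least $1-e^{-u}$, the average of $\phi_{x_i}(x_i^T\Delta)$ is within $Cr\{\gamma(T)+r\sqrt u\}/\sqrt n$ of its mean, uniformly on $T$. Since $r\le1$, the lemma follows. $\square$

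### Proof of Lemma 7

Apply Lemma 6 with $b^\circ=v^\circ+\theta^\circ$ and $u=n\sigma^2$. Its conditions hold because $\sigma\le1\le B$. By (a) and (b), moving from $(v^\circ,\theta^\circ)$ by any $(f,e)\in\mathcal N$ increases the objective by at least

$$c\|f+e\|_2^2-C_2r\sigma+A_1\sigma\Big(\frac{\|De\|_1}{2\sqrt m}-4r\Big),$$

where $c$ and $C_2$ depend only on $(C_1,\kappa,B)$. Take $A_1=C_2+1$ and $A_2=1+5A_1/c$. The display is then positive whenever $\|De\|_1=10\sqrt m\,r$ or $\|f+e\|_2=r$.

If a minimizer lay outside $(v^\circ,\theta^\circ)+\mathcal N$, the segment joining it to $(v^\circ,\theta^\circ)$ would contain such a point. This contradicts convexity of the objective. $\square$

### Proof of Lemma 8

For $\alpha\in\mathbb B_1$ vanishing on $F$, consider
$$\Phi(\alpha,a)=\alpha^T(\beta-Wa)+\lambda_j|a|_n .$$
Since $|F|<j$, every $a$ satisfies $\max_\alpha\Phi(\alpha,a)\ge(\beta-Wa)_j^*+\lambda_j|a|_n\ge\omega_j$.

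The function $\Phi$ is affine in $\alpha$, which ranges over a compact convex set, and convex in $a$. By the minimax theorem, some $\alpha$ has $\Phi(\alpha,a)\ge\omega_j$ for all $a$. Taking $a=0$ gives $\alpha^T\beta\ge\omega_j$. Rescaling $a$ shows that $\alpha^TWa\le\lambda_j|a|_n$ for all $a$, which is the second inequality.

Both inequalities depend only on $W^T\alpha\in\mathbb R^{K+1}$. Among vectors vanishing on $F$ with this value of $W^T\alpha$, take a basic solution of minimum $\ell_1$ norm. It has at most $K+1$ nonzero entries. $\square$

### Proof of Lemma 9

All three families have $\psi''(t)\le e^{|t|}$. So the Kullback–Leibler divergence of one observation, between coefficients $w,w'\in B\,\mathbb B_2$, is at most

$$\tfrac12\mathbb E\big[e^{|x^Tw|+|x^Tw'|}\{x^T(w-w')\}^2\big]\le C\|w-w'\|_2^2.$$

Choose $c_0$ so that (b) bounds the divergence of the full data by $\frac18\log|\Xi_t|$.

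Draw $\xi$ uniformly. Decode $\xi_t$ by the nearest candidate to $\tilde\beta$ on $I_t$, and call the result $\tilde\xi_t$. Given the other components of $\xi$, decoding fails with probability at least $3/8$. This follows from Pinsker's inequality if $|\Xi_t|=2$, and from Fano's inequality if $|\Xi_t|\ge4$.

The squared error is at least $Z=\sum_t\delta_t^21\{\tilde\xi_t\neq\xi_t\}$. With $\bar Z=\sum_t\delta_t^2$, we have $Z\le\bar Z$ and $\mathbb EZ\ge3\bar Z/8$. Hence $\mathbb P(Z\ge\bar Z/8)\ge1/4$. $\square$

## S.3 Proof of theorems

### Proof of Theorem 1

Condition on $U$.

**Algorithm 1.** Let $v^\circ$ be the vector from Lemma 2(a), and put $x=\beta-v^\circ$. Since $\rho_j\le\beta_j^*$, we have $\|x\|_2^2\le360K^2B^2$. Hence $\|v^\circ\|_2\le20KB$.

Let $m$ be admissible in the sense of Lemma 4, with $\chi=K$ and $\chi'=0$. Let $\theta^\circ$ be the restriction of $x$ to a set $S$ of its $m$ largest absolute entries. Then $\|v^\circ+\theta^\circ-\beta\|_2\le\sigma_m$.

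First suppose $r=A_2\sigma_m\le1$, so that $(v^\circ,\theta^\circ)$ is feasible. We check the conditions of Lemma 7 with $D=D_m$. On $\mathcal N$ we have $\varepsilon\|f\|_2\le n_0^{-1/2}\le r$. By (3),

$$\|(De)_S\|_1\le\sqrt m\,\|f+e\|_2+m\|Df\|_\infty\le2\sqrt m\,r+\tfrac14\|De\|_1 .$$

Since $\|D(\theta^\circ+e)\|_1-\|D\theta^\circ\|_1\ge\|De\|_1-2\|(De)_S\|_1$, condition (a) holds.

Inequality (3) also gives $\|Df\|_2\le7r$, and so $\|De\|_2\le8r$. Write
$$f+e=\{f+(I-D)e\}+De .$$
The first term lies in $E\cap9r\mathbb B_2$, and the second lies in $10r(\mathbb B_2\cap\sqrt m\,\mathbb B_1)$. Lemma 3 and (F3) give (b) with an absolute constant $C_1$. This fixes $A_1$ and $A_2$. By Lemma 7, $\|\hat\beta_m-\beta\|_2\le(A_2+1)\sigma_m$ with probability at least $1-5e^{-m\lambda_m^2}$.

If instead $A_2\sigma_m>1$, then $\|\hat\beta_m-\beta\|_2\le3B\le3BA_2\sigma_m$. Take $A_3\ge3BA_2$ to cover both cases.

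Since $m\lambda_m^2\ge m+\log(p/m)$, the failure probabilities sum to at most $5p^{-1}\sum_m me^{-m}\le5/p$. The first bound now follows from Lemma 4 and

$$\sum_j\Big(x_j^{*2}\wedge\frac{K\lambda_j^2}{n_0}\Big)\le36K\sum_j\Big(\rho^2_{\lceil j/(10K)\rceil}\wedge\frac{\lambda^2_{\lceil j/(10K)\rceil}}{n_0}\Big)\le360K^2\mathcal S(U).$$

**Algorithm 2.** Put $\bar l=1+\lfloor\log_2p\rfloor$. The map $l(\cdot)$ is determined by which of at most $2p\bar l^2$ homogeneous linear inequalities in $(K+1)\bar l$ variables hold. By Sauer's lemma, there are at most $(2p\bar l^2+1)^{(K+1)\bar l}$ such maps. Each gives a subspace of dimension at most $K\bar l$. Also $\binom pm\le e^{m\lambda_m^2}$.

So the differences of feasible points at level $m$ lie in a union $\mathcal C$ of at most $\exp(Cn_0\check\sigma_m^2)$ subspaces, each of dimension at most $Cn_0\check\sigma_m^2$.

Take $v^\circ$ from Lemma 2(b), and define $x$ and $\theta^\circ$ as before. Let $m$ be admissible with $\chi=1$ and $\chi'=K\log^2(ep)/n_0$. Put $b^\circ=v^\circ+\theta^\circ$ and $r=A\check\sigma_m$, with $A$ a large constant.

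If $r\le1$, then $b^\circ$ is feasible. Apply Lemma 6 and (F3) with $T=\mathcal C\cap r\mathbb B_2$ and $u=n_0\check\sigma_m^2$. With probability at least $1-5e^{-m\lambda_m^2}$,

$$L_0(b^\circ+\Delta)-L_0(b^\circ)\ge cr^2-Cr\check\sigma_m>0\quad\text{for all }\Delta\in\mathcal C\text{ with }\|\Delta\|_2=r.$$

By convexity along rays, the difference is also positive for longer $\Delta\in\mathcal C$. So the minimizer is within $r$ of $b^\circ$.

If $r>1$, use the trivial bound $3B$. Take $A_3\ge3BA$ and apply Lemma 4, noting that $\sum_j(x_j^{*2}\wedge\lambda_j^2/n_0)\le36\,\mathcal S(U)$. $\square$

### Proof of Theorem 2

Let $\mathcal E$ be the intersection of the $K$ events in Assumption 2, so $\mathbb P(\mathcal E^c)\le C_0/p$. For fixed $a\in\mathbb R^K$, put

$$\xi(a)=1_{\mathcal E}\sum_{k\ge1}a_k(\hat w^{(k)}/c_k-w^{(k)}).$$

By Cauchy–Schwarz, $|\xi_i|\le|\sum_ka_kg_i^{(k)}/\sqrt{n_k}|+C_0|a|_n$. For $a\ne0$, independence of the sources gives $\mathbb E\exp(\xi_i^2/\tau^2)\le2$ with $\tau=C|a|_n$. Since $j\exp(\xi_j^{*2}/\tau^2)\le\sum_i\exp(\xi_i^2/\tau^2)$,

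$$\mathbb E\exp(\xi_j^{*2}/\tau^2)\le2p/j\le\exp(\lambda_j^2).$$

Jensen's inequality then yields

$$\|\xi(a)_j^{*2}\|_{\psi_1}\le C\lambda_j^2|a|_n^2, \tag{5}$$

which is trivially true for $a=0$ as well.

For $2j-1\le p$, put $Y_j=1_{\mathcal E}(\rho_{2j-1}^2\wedge\lambda_j^2/n_0)$. Let $(a_0,\dots,a_K)$ attain $\omega_j$ in (1). If $|a_0|\ge1/2$, then $Y_j\le\lambda_j^2/n_0\le4\omega_j^2$.

Otherwise put $a_k'=a_k/(1-a_0)$ for $k\ge1$. Then
$$\Big(\beta-\sum_{k\ge1}a_k'w^{(k)}\Big)_j^*\le2\omega_j\qquad\text{and}\qquad\lambda_j|a'|_n\le2\omega_j.$$
Use the coefficients $a_k'/c_k$ in the definition of $\rho_{2j-1}$, together with the inequality $(x+y)_{2j-1}^*\le x_j^*+y_j^*$. This gives $1_{\mathcal E}\rho_{2j-1}\le2\omega_j+\xi(a')_j^*$.

By (5), $\|Y_j\|_{\psi_1}\le C\omega_j^2$ in both cases. The terms of $\mathcal S(U)$ are nonincreasing, so $1_{\mathcal E}\mathcal S(U)\le2\sum_jY_j$. The triangle inequality gives $\|1_{\mathcal E}\mathcal S(U)\|_{\psi_1}\le C\mathcal R(W)$. Thus $\mathcal S(U)\le C\mathcal R(W)\log(e/\eta)$ with probability at least $1-\eta-C_0/p$. Now apply Theorem 1. $\square$

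### Proof of Theorem 3

Let $s=\|\beta\|_0$. We have $\omega_j=0$ for $j>s$, so we may assume $s\ge1$. Put $\nu=K+1$ in the merging case and $\nu=2$ in the mixing case. Let $j_t=\nu(t-1)+1$ for $t=1,\dots,q$, where $q$ is the largest index with $j_q\le s$. Since $\omega_j$ is nonincreasing,

$$\sum_{t\le q}\omega_{j_t}^2\ge\mathcal R(W)/\nu. \tag{6}$$

**Rows.** Choose $\alpha_1,\dots,\alpha_q$ in turn by Lemma 8, with $j=j_t$ and $F=F_t$ defined as follows.

- In the merging case, $F_t$ is the union of the earlier supports. The supports are then disjoint.
- In the mixing case, $F_t=\{i:\sum_{t'<t}|\alpha_{t',i}|\ge1/2\}$. Then $\sum_t|\alpha_{t,i}|\le3/2$ for all $i$.

In both cases $|F_t|\le\nu(t-1)<j_t$, as the lemma requires.

**Positions.** We have $2q-1\le p$ and, by induction, $\sum_{t\le q}(2t-1)^{-1/2}\le\sqrt{2q-1}$. So there are disjoint nonempty sets $I_t\subset\{1,\dots,p\}$ of sizes $\lfloor\sqrt{p/(2t-1)}\rfloor$. Put $\Xi_t=I_t\times\{-1,1\}$. Since $j_t\ge2t-1$,

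$$\lambda_{j_t}^2\le1+2\log|\Xi_t|\le4\log|\Xi_t|.$$

Put $\epsilon=\sqrt{c_0}/4$. For $\xi=((i_t,\varsigma_t))_{t\le q}$, let $M_\xi$ have row $i_t$ equal to $\varsigma_t\epsilon\alpha_t^T$ for each $t$, and all other rows zero. This matrix is merging or mixing, as the case requires. Moreover $\|M_\xi\beta\|_0\le q\le s$.

**Testing.** Let $W_\xi=M_\xi W$. Condition (a) of Lemma 9 holds with $\delta_t=\epsilon\omega_{j_t}/\sqrt2$. If $\xi$ and $\xi'$ differ only at $t$, then

$$\sum_kn_k\|w^{(k)}_\xi-w^{(k)}_{\xi'}\|_2^2\le4\epsilon^2\sum_kn_k(\alpha_t^Tw^{(k)})^2\le4\epsilon^2\lambda_{j_t}^2\le c_0\log|\Xi_t| .$$

Lemma 9 and (6) complete the proof. $\square$

### Proof of Theorem 4

Take disjoint sets $I_{lk}$ of size $b^l$, for $1\le l\le d$ and $1\le k\le K$. Their total size is at most $2Kb^d\le p$. Let $e_{lk}$ be the unit vector $b^{-l/2}1_{I_{lk}}$, and put $\delta^2=c_0\log2/(4n_0)$. For signs $\xi_{lk}$, define

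$$w^{(k)}=d^{-1/2}\sum_le_{lk},\qquad\beta_\xi=\delta\sum_{l,k}\xi_{lk}e_{lk}.$$

All these vectors have norm at most one. The sources do not depend on $\xi$, so Lemma 9 gives the lower bound $Kd\delta^2/8$.

It remains to bound $\mathcal R$. Put $p_l=K(b+\dots+b^l)$ and $p_0=0$. For $p_{l-1}<j\le p_l$, take $a_0=0$ and $a_k=\delta\sqrt d\,\xi_{lk}$. The residual $\beta_\xi-Wa$ vanishes at level $l$ and outside the blocks. At later levels its entries are at most $2\delta b^{-(l+1)/2}$ in absolute value. Earlier levels contain fewer than $j$ features. Hence

$$\omega_j^2\le\frac{4\delta^2}{b^{l+1}}+\frac{Kd\delta^2\log(ep)}{\min_{k\ge1}n_k}\le\frac{4\delta^2}{b^{l+1}}+\frac{d\delta^2}{b^{d+1}}.$$

Also $\omega_j=0$ for $j>p_d$. Summing gives $\mathcal R\le6Kd\delta^2/b\le6Kd/(bn_0)$. $\square$

## S.4 Proof of propositions

### Proof of Proposition 1

Write $w=w^{(k)}$.

(i) Let $\Sigma$ be the covariance, and put $\hat w=n_k^{-1}\Sigma^{-1}\sum_iz_ix_i$. Gaussian integration by parts, as in Brillinger (1982), gives $\mathbb E\,zx=c_k\Sigma w$, where $c_k=\mathbb E\mu'(x^Tw)\ge c$.

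Apply Lemma 5 with $\zeta_i=z_i$. Then $\mathbb P(\mathcal F^c)\le2/p^2$, and on $\mathcal F$ we have $\sqrt{n_k}(\hat w/c_k-w)=\Sigma^{-1}g/c_k$. Before truncation, the normalized sum is centered and has bounded variance in every direction. So Cauchy–Schwarz gives
$$\|\mathbb Eg\|_2\le C\,\mathbb P(\mathcal F^c)^{1/2}\le C/p\le C/\sqrt K.$$
Take $g^{(k)}=\Sigma^{-1}(g-\mathbb Eg)/c_k$.

(ii) We use a sample-split version of the debiased Lasso of van de Geer et al. (2014) and Javanmard and Montanari (2014). Take two disjoint subsamples of size $n=\lfloor n_k/2\rfloor$. Put $s=s_k$ and $\lambda=\sqrt{\log(ep)/n_k}$.

*Pilot.* On the first subsample, let $\tilde w$ minimize $L(b)+A_1\sqrt{2\log(ep)/n}\,\|b\|_1$ over $2B\,\mathbb B_2$. Apply Lemma 7 with $v\equiv0$, $D=I$, $\theta^\circ=w$, $m=s$ and $\sigma^2=2s\log(ep)/n$. Then $\sqrt s\lambda\le r\le1$ when $C'$ is large.

The set $S=\{i:|w_i|>\lambda\}$ satisfies $|S|\le s$ and $\|w_{S^c}\|_1\le s\lambda$. So on $\mathcal N$,

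$$\|w+e\|_1-\|w\|_1\ge\|e\|_1-2\sqrt s\,r-2s\lambda,$$

which gives condition (a). Condition (b) follows from $\gamma(\mathbb B_1)\le C\lambda_1$. Hence, with probability at least $1-5/p^2$, the error $\Delta=\tilde w-w$ satisfies
$$\|\Delta\|_2^2\le Cs\lambda^2\qquad\text{and}\qquad\|\Delta\|_1\le Cs\lambda.$$

*Correction.* Condition on $\tilde w$, and let $(X,z)$ be the second subsample. Put $\hat H=n^{-1}\sum_i\mu'(x_i^T\tilde w)x_ix_i^T$ and $H=\mathbb E\hat H$. Truncating to $|x^T\tilde w|\le C$, as in Lemma 6, shows $H\succeq cI$.

Let $e_j$ be the $j$-th coordinate vector, and let $h_j$ be the shortest vector with

$$\|\hat Hh_j-e_j\|_\infty\le C\lambda,\qquad\|Xh_j\|_2^2\le Cn.$$

Set $h_j=0$ if there is no such vector. By (F1) and a union bound, $H^{-1}e_j$ satisfies both constraints for all $j$ with probability at least $1-C/p^2$. Define

$$\hat w_j=\tilde w_j+\frac1nh_j^TX^T\{z-\mu(X\tilde w)\},\qquad g_j^{(k)}=\frac{\sqrt{n_k}}nh_j^TX^T\{z-\mu(Xw)\}.$$

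Given $(\tilde w,X)$, the variable $g_j^{(k)}$ is centered with $\psi_2$ norm at most $C$. The same therefore holds unconditionally. Taylor's theorem and $|\mu''|\le1$ give

$$\big|\hat w_j-w_j-g_j^{(k)}/\sqrt{n_k}\big|\le\|\hat Hh_j-e_j\|_\infty\|\Delta\|_1+n^{-1}\|Xh_j\|_2\|X\Delta\|_4^2 .$$

Apply (F2) to $X\Delta\in\mathbb R^n$ and the set $\mathbb B_{4/3}\subset\mathbb B_2$, for which $\gamma\le(3n)^{1/4}$. This gives $\|X\Delta\|_4\le Cn^{1/4}\|\Delta\|_2$ with probability at least $1-2e^{-\sqrt n}\ge1-2/p^2$.

On these events the right side of the last display is at most $Cs\lambda^2\le C/\sqrt{Kn_k}$. This is Assumption 2 with $c_k=1$. $\square$

### Proof of Proposition 2

The left side of the inequality defining $t_j$ is increasing and left-continuous in $t$, so $t_j$ exists. It is nonincreasing in $j$.

*Upper bound.* Let $W\in\Theta$. If $t_j=f(j)$, then $a=0$ gives $\omega_j\le t_j$.

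Otherwise put $\mathcal A=\{0\}\cup\{k:f_k(j)\le t_j\}$ and $N=\sum_{k\in\mathcal A}n_k$. Letting $t\downarrow t_j$ shows that $t_j^2N\ge\lambda_j^2$. Take $a_k=1\{k\in\mathcal A\}\,n_k/N$, so that $|a|_n^2=1/N$. The residual $\beta-Wa$ exceeds $t_j$ in absolute value on at most $K(j-1)$ features.

In both cases $\omega_i^2\le2t_j^2$ for all $i>K(j-1)$. Hence $\mathcal R(W)\le2K\sum_jt_j^2$.

*Lower bound.* Put $\beta_i=t_i$ and $w_i^{(k)}=t_i1\{f_k(i)<t_i\}$ for $k\ge1$. This $W$ lies in $\Theta$, and $\sum_{k\ge0}n_k(w_i^{(k)})^2\le\lambda_i^2$.

For $j\le i\le2j-1\le p$ and any $a$, Cauchy–Schwarz gives
$$|(\beta-Wa)_i|\ge t_{2j-1}-\lambda_j|a|_n .$$
There are $j$ such indices $i$, so $(\beta-Wa)_j^*+\lambda_j|a|_n\ge t_{2j-1}$. Thus $\omega_j^2\ge t_{2j-1}^2/2$, and summing over $j$ gives $\mathcal R(W)\ge\frac14\sum_jt_j^2$. $\square$
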